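\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Sharp Decay Margin for Two Interdependent Markov Jump Linear Systems with Positive Rates and Local Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers two Markov jump linear systems (MJLSs) under local control, where the state of each system selects the transition rates of the other. We ask how fast each system must decay under exogenous switching of its rates to guarantee that the interconnection is stochastically stable. For any two finite families of rate matrices with positive off-diagonal entries, we determine the smallest margin that works for all state dimensions, system matrices and partitions. First, we prove that this margin is sufficient. If none of a system's rate matrices dominates the others, the margin is the Perron root of the entrywise maximum of its partner's rate matrices. Otherwise, it is given by a variational formula in the R\'enyi capacities of the partner's mode process. Then, we construct an unstable interconnection for every smaller margin. The margin is positive whenever both families are nonconstant. Finally, we evaluate it in examples, one of which exhibits a $3/2$ power law in the coupling strength.
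\end{abstract}

\section{Introduction}
Markov jump linear systems (MJLSs) describe plants whose parameters change at random times, and their mean square stability is well understood when the transition rates are constant \cite{costa}. Rates that follow an unknown deterministic schedule have also been studied in depth. Dwell-time conditions are given in \cite{bolzern}. In discrete time, stability under all schedules has been characterized by linear matrix inequalities (LMIs) \cite{lutz} and by a joint spectral radius \cite{lun}. We call such switching \emph{exogenous}.

However, the rates of a plant are often driven by another plant, which it influences in return. Peng, Chen and Zhu \cite{peng} model this by two MJLSs, each of which takes its rate matrix from a finite family according to the region occupied by the other's state. Their distributed stabilization conditions, like those of \cite{chitra} for a single system, require Lyapunov matrices common to all regions. The resulting test for one system makes no use of the other system's rates.

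This model raises a basic question. Suppose that each system is stable under every exogenous switching of its rates. Is the interconnection stable, and if not, how much faster must the systems decay? The difficulty is that a partner can learn about a system and react to it, which a schedule cannot do. On the other hand, the partner learns only through the modulation of its own jump rates, and this is a noisy communication channel.

Bounding the effect of feedback by information is an established idea. It appears in the comparison of open-loop and closed-loop entropy reduction in \cite{touchette}, in stabilization over noisy links \cite{sahai}, and in limits on molecular noise suppression \cite{lestas}. The closest estimate to our upper bound is the change-of-measure inequality of Esposito, Gastpar and Issa \cite{esposito}, whose H\"older argument we adapt. To our knowledge, the margin needed to interconnect two MJLSs has not been determined before.

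The contributions of this paper are as follows. They assume positive off-diagonal rates and the local controllers of Section~\ref{model}.
\begin{enumerate}
\item We give a decay margin, depending only on the two rate families, under which exogenous stability implies stability of the interconnection.
\item We prove that for every pair of families no smaller margin works in all dimensions. This is the main result. In particular, exogenous stability alone is insufficient whenever both families are nonconstant.
\item We express the margin through Perron roots in several cases, and certify a system for which the distributed LMIs of \cite{peng} are infeasible.
\end{enumerate}

Section~\ref{model} describes the model. Section~\ref{suff} defines the margin and proves that it is sufficient, and Section~\ref{sharp} proves that it is sharp. Section~\ref{examples} contains examples, and Section~\ref{conclusion} concludes the paper.

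\section{Interdependent MJLSs and Exogenous Switching}\label{model}
Following \cite{peng}, consider for $t\ge0$ the systems
\[
\dot x_k=A_{k,\theta_k}x_k+B_{k,\theta_k}u_k+D_{k,\theta_k}w_k,\quad k=1,2.
\]
The mode $\theta_k$ takes values in $\mathcal S_k=\{1,\dots,|\mathcal S_k|\}$, the matrices are constant, and $w_k$ is deterministic and square integrable. The state space of System $k$ is partitioned into nonempty Borel sets $\mathcal C_k^m$, indexed by a finite set $\mathcal M_k$. While $x_2\in\mathcal C_2^m$, the mode $\theta_1$ jumps with rate matrix $\lambda^m$. While $x_1\in\mathcal C_1^m$, the mode $\theta_2$ jumps with rate matrix $\mu^m$. Rate matrices have zero row sums, and the two modes do not jump simultaneously.

\begin{assumption}\label{a1}
Each system has at least two modes, and all off-diagonal entries of all $\lambda^m$ and $\mu^m$ are positive.
\end{assumption}

When $\theta_k=i$ and $x_k\in\mathcal C_k^m$, controller $k$ observes $\hat i\in\mathcal S_k$ with probability $\alpha^{k,m}_{i\hat i}$.

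\begin{assumption}\label{a2}
Each matrix $\alpha^{k,m}$ has an inverse $\beta^{k,m}$. The control is local: when $x_k\in\mathcal C_k^m$ and $\hat i$ is observed,
$u_k=\sum_i\beta^{k,m}_{\hat ii}F_{k,i}x_k$,
where the gains $F_{k,i}$ do not depend on the regions.
\end{assumption}

Both assumptions hold throughout. In the generator of \cite[Lemma~2]{peng}, the observation enters through its conditional average. We take this averaged system as the closed loop:
\begin{equation}\label{closed}
\dot x_k=\bar A_{k,\theta_k}x_k+D_{k,\theta_k}w_k,\quad \bar A_{k,i}=A_{k,i}+B_{k,i}F_{k,i}.
\end{equation}
Full observation is the case $\alpha^{k,m}=I$. Let $\Phi_k(t,s)$ be the state transition matrix of \eqref{closed}.

\begin{definition}
The interconnection is stochastically stable if $\E\int_0^\infty(|x_1|^2+|x_2|^2)\,dt<\infty$ for all initial states and modes.
\end{definition}

A \emph{signal} is a deterministic Borel function of time with values in $\mathcal M_1$ or $\mathcal M_2$. Under a signal $\tau$, the mode $\theta_1$ is a Markov chain with rates $\lambda^{\tau(t)}$. Under a signal $\sigma$, the mode $\theta_2$ has rates $\mu^{\sigma(t)}$.

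\begin{definition}
Let $V_k(T)$ be the supremum of $\E\|\Phi_k(T,0)\|^2$ over all signals and initial modes. The exogenous exponent of System $k$ is
$\rho_k=\limsup_{T\to\infty}T^{-1}\log V_k(T)$.
\end{definition}

We will use densities of mode paths. Let $\Omega_i$ be the set of right-continuous mode paths on $[0,T]$ that start at $i$ and have finitely many jumps. The measure $d\omega$ sums over mode sequences and integrates over ordered jump times $t_l$. For a matrix function $Q(t)$, put
\[
p_Q(\omega)=e^{\int_0^TQ_{\omega(t)\omega(t)}(t)\,dt}\prod_lQ_{\omega(t_l-)\omega(t_l)}(t_l).
\]
If $Q(t)$ is a bounded rate matrix that depends predictably on the path, then $p_Q$ is the probability density of the jump process with these rates \cite{jacod}. We write $p^\lambda_\tau$ and $p^\mu_\sigma$ for the densities under signals.

For a constant matrix $Q$ with positive off-diagonal entries, let $r(Q)$ be its Perron root, that is, its largest real eigenvalue. Then $\int_{\Omega_i}p_Q\,d\omega=(e^{TQ}\one)_i$. The maximum over $i$ is $\|e^{TQ}\|_\infty$, which is at least $e^{Tr(Q)}$ and has growth rate $r(Q)$.

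\section{Stochastic Stability Analysis of the Interconnection}\label{suff}
In this section, we define the margin and prove that it suffices. Let $\bar\lambda$ and $\bar\mu$ be the entrywise maxima
\[
\bar\lambda_{ij}=\max_m\lambda^m_{ij},\qquad \bar\mu_{ij}=\max_m\mu^m_{ij},
\]
including the diagonal entries. Call $\lambda^m$ \emph{dominant} if $\lambda^m_{ij}=\bar\lambda_{ij}$ for all $i\ne j$. Set
\[
\delta=\begin{cases}\max_i(\bar\lambda\one)_i&\text{if some $\lambda^m$ is dominant},\\ \infty&\text{otherwise}.\end{cases}
\]
For $1\le q<\infty$, define
\begin{align*}
g_T(q)&=\sup_{i,\sigma}\int_{\Omega_i}\big(\E_\sigma[p^\mu_\sigma(\omega)^q]\big)^{1/q}d\omega,\\
E_\mu(q)&=\limsup_{T\to\infty}T^{-1}\log g_T(q).
\end{align*}
Here $\sigma$ ranges over jointly measurable random signals, and $\E_\sigma$ averages over $\sigma$ with $\omega$ fixed. For $q>1$, the number $qE_\mu(q)/(q-1)$ is the R\'enyi capacity of order $q$, per unit time, of the channel from $\sigma$ to $\theta_2$. The function $E_\mu$ is nondecreasing, $E_\mu(1)=0$, and $E_\mu\le r(\bar\mu)$ because $p^\mu_\sigma\le p_{\bar\mu}$.

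\begin{definition}
The margin of System 1 is
\begin{equation}\label{margin}
\Gamma_1=\begin{cases}\displaystyle\inf_{1\le q<\infty}\{\delta/q+E_\mu(q)\}&\text{if }\delta<\infty,\\ r(\bar\mu)&\text{if }\delta=\infty.\end{cases}
\end{equation}
The margin $\Gamma_2$ is obtained by exchanging $\lambda$ and $\mu$.
\end{definition}

In both cases $0\le\Gamma_1\le\min\{\delta,r(\bar\mu)\}$.

\begin{lemma}\label{holder}
In the interconnection, for all $s,T\ge0$,
\[
\E\|\Phi_1(s+T,s)\|^2\le V_1(T)\|e^{T\bar\mu}\|_\infty .
\]
If $\delta<\infty$, then also, for $1\le q<\infty$,
\[
\E\|\Phi_1(s+T,s)\|^2\le V_1(T)e^{\delta T/q}g_T(q).
\]
\end{lemma}
\begin{proof}
Condition on the history up to time $s$, and let $\omega_1,\omega_2$ be the mode paths on $[s,s+T]$. By \eqref{closed}, $x_k$ is a continuous causal function of $\omega_k$ alone. Hence the region index of $x_1$ is a signal $\sigma[\omega_1]$, that of $x_2$ is a signal $\tau[\omega_2]$, and the joint density is
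\begin{equation}\label{joint}
p^\lambda_{\tau[\omega_2]}(\omega_1)\,p^\mu_{\sigma[\omega_1]}(\omega_2).
\end{equation}
Let $f(\omega_1)=\|\Phi_1(s+T,s)\|^2$ and $V=V_1(T)$. For every signal $\tau$ we have $\int fp^\lambda_\tau\,d\omega_1\le V$. Bounding the second factor of \eqref{joint} by $p_{\bar\mu}(\omega_2)$ and integrating first over $\omega_1$ gives the first claim.

Now let $p_*$ be the density for a constant dominant matrix $\lambda^*$. Since $\lambda^m_{ii}-\lambda^*_{ii}\le(\bar\lambda\one)_i\le\delta$, we have $p^\lambda_\tau\le e^{\delta T}p_*$. For fixed $\omega_2$, H\"older's inequality gives
\begin{align*}
&\int fp^\lambda_{\tau[\omega_2]}\,p^\mu_{\sigma[\omega_1]}(\omega_2)\,d\omega_1\\
&\quad\le V^{1-1/q}\Big(e^{\delta T}\int fp_*\,p^\mu_{\sigma[\omega_1]}(\omega_2)^q\,d\omega_1\Big)^{1/q}.
\end{align*}
The measure $fp_*\,d\omega_1$ has mass at most $V$ and does not depend on $\omega_2$. Normalizing it makes $\sigma[\omega_1]$ a random signal. The right side is therefore at most $Ve^{\delta T/q}(\E_\sigma[p^\mu_\sigma(\omega_2)^q])^{1/q}$. Integrating over $\omega_2$ completes the proof.
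\end{proof}

\begin{theorem}\label{upper}
Under Assumptions \ref{a1} and \ref{a2}, if $\rho_1<-\Gamma_1$ and $\rho_2<-\Gamma_2$, then the interconnection \eqref{closed} is stochastically stable for all Borel partitions.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{holder} to each system, choosing $q$ close to optimal in \eqref{margin} when there is a dominant matrix. This gives $C,\epsilon>0$ with $\E\|\Phi_k(t,s)\|^2\le C^2e^{-2\epsilon(t-s)}$ for all $t\ge s\ge 0$. By variation of constants and Minkowski's inequality,
\begin{align*}
(\E|x_k(t)|^2)^{1/2}&\le Ce^{-\epsilon t}|x_k(0)|\\
&\quad+C'\int_0^te^{-\epsilon(t-s)}|w_k(s)|\,ds.
\end{align*}
The right side is square integrable by Young's convolution inequality.
\end{proof}

The next proposition evaluates $E_\mu$ for two useful classes. For a probability vector $\pi$ on $\mathcal M_1$, let $Q_q(\pi)$ have diagonal entries $\sum_m\pi_m\mu^m_{ii}$ and off-diagonal entries $(\sum_m\pi_m(\mu^m_{ij})^q)^{1/q}$.

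\begin{proposition}\label{evaluate}
We have $E_\mu(q)\ge\max_\pi r(Q_q(\pi))$. Equality holds in each of the following cases.
\begin{enumerate}
\item Replacing a row of any $\mu^m$ by the same row of any $\mu^{m'}$ gives a member of the family.
\item All $\mu^m$ are multiples of one rate matrix with constant diagonal.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The first case includes failure and repair models in which the partner affects only the failure rate.

\textit{Remark:} Under a signal $\tau$ and with $w_1=0$, the moments $X_i=\E[x_1x_1^{\rm T}\one_{\{\theta_1=i\}}]$ satisfy $\dot X=\mathcal L^{\tau(t)}X$, where
\[
(\mathcal L^mX)_i=\bar A_{1,i}X_i+X_i\bar A_{1,i}^{\rm T}+\textstyle\sum_j\lambda^m_{ji}X_j.
\]
Thus any decay test for deterministic switched systems can be used in Theorem~\ref{upper}. For example, after vectorization it suffices to find $P>0$ with $(\mathcal L^m)^{\rm T}P+P\mathcal L^m+2\Gamma_1P<0$ for all $m$, and likewise for System 2.

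\section{Sharpness of the Decay Margin}\label{sharp}
In this section, we show that $\Gamma_1$ cannot be reduced. In our construction, System 1 repeatedly draws a random key from its own jump times and sends it through the rates of System 2. System 2 responds with a signal that favors a mode pattern attached to this key. The state of System 1 is amplified when that pattern occurs. An exogenous signal does much worse, because it does not know the key. We need three lemmas.

A \emph{code} of length $T$ and size $K$ consists of signals $\sigma_1,\dots,\sigma_K$ on $[0,T]$ and disjoint measurable sets $\mathcal D_1,\dots,\mathcal D_K$ of paths of $\theta_2$. Its \emph{score} is
\[
S=\sum_{a=1}^Kd_a,\qquad d_a=\min_i{\Pr}_{\sigma_a,i}[\mathcal D_a],
\]
where the subscripts give the signal and the initial mode. The first lemma is a continuous-time analogue of the formula for the correct decoding exponent above capacity \cite{arimoto,dueck}.

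\begin{lemma}\label{code}
Let $0\le\gamma<\Gamma_1$. There is $R\in(0,\delta)$ such that codes with $K\le e^{RT}$ and $S\ge e^{\gamma T}$ exist for arbitrarily large $T$. They can be chosen with piecewise constant signals, with all $d_a>0$, and with sets $\mathcal D_a$ that depend on finitely many samples of $\theta_2$ in $(0,T)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

For a word $v=(v(0),\dots,v(J))$ over $\mathcal S_1$, let $P_\tau(v)$ be the probability under $\tau$ that $\theta_1(lT/J)=v(l)$ for all $l$, given $\theta_1(0)=v(0)$. The second lemma provides exponentially many words, of which any one signal can favor only a few.

\begin{lemma}\label{words}
Let $0<R<\delta$. For all sufficiently large $T$ and every $K\le e^{RT}$, there are words $v_1,\dots,v_K$ of a common length $J+1$ and piecewise constant signals $\tau_1,\dots,\tau_K$ such that
\[
\sum_{a=1}^K\frac{P_\tau(v_a)}{P_{\tau_a}(v_a)}\le T^2\quad\text{for every signal }\tau.
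\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

The third lemma lets a linear system act on its recent modes. Divide time into \emph{epochs} $[(n-1)H,nH)$, and fix finitely many sample times within an epoch. Let these be more than $4\eta$ away from each other and from the ends. A mode path is \emph{clean} in an epoch if it has no jump within $2\eta$ of a sample time. A \emph{rule} assigns a piecewise constant signal on $[0,H)$ to each list of sample values. A partition is \emph{conic} if its sets are finite Boolean combinations of half-spaces through the origin.

\begin{lemma}\label{memory}
For every rule and every $\kappa>0$, there are matrices $Z_i$ with $Z_i+Z_i^{\rm T}<-\kappa I$, an initial state of $\dot z=Z_\theta z$, and a conic partition with the following property. If $\theta$ is clean in epoch $n-1$, then throughout epoch $n$ the region index of $z$ is the signal assigned to the samples of epoch $n-1$. For $n=1$, these samples can be prescribed arbitrarily.
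\end{lemma}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

We can now state the main result. The same statement holds with the two systems exchanged.

\begin{theorem}\label{lower}
Let $\{\lambda^m\}$ and $\{\mu^m\}$ satisfy Assumption~\ref{a1}, and let $0\le\gamma<\Gamma_1$ and $\kappa>0$. There exist finite state dimensions, matrices $\bar A_{k,i}$ and conic partitions such that
\[
\rho_1<-\gamma,\qquad\rho_2<-\kappa,
\]
and the interconnection \eqref{closed} with $w_1=w_2=0$ is not stochastically stable.
\end{theorem}
\begin{proof}
Choose $\epsilon>0$ with $\gamma+3\epsilon<\Gamma_1$. For a large $T$, take a code with $S\ge e^{(\gamma+3\epsilon)T}$ from Lemma~\ref{code}, and take $K$ words and signals from Lemma~\ref{words}. Let the epoch length be $H=T+4$. Within an epoch, place $\sigma_a$ and $\mathcal D_a$ on $[0,T]$ and $\tau_a$ on $[1,T+1]$, and extend the signals by constants. We choose $T$ first, then a tolerance $\eta$, and then an integer $L$.

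\emph{Step 1: Keys and weights.} In each epoch, sample $\theta_1$ at the times $1+lT/J$, $0\le l\le J$, and at the times $T+2+l/K$, $0\le l\le K$. The epoch has \emph{key} $b\in\{1,\dots,K\}$ if the samples of the second group equal $1$ for $l<b$ and $2$ for $l\ge b$. Let $\mathcal W_{ab}$ be the event that the first group spells $v_a$ and the key is $b$. There are $c,C>0$, depending only on $\{\lambda^m\}$, such that
\[
c\,P_\tau(v_a)/K\le{\Pr}_{\tau,i}[\mathcal W_{ab}]\le C\,P_\tau(v_a)/K,
\]
where $P_\tau$ uses the part of $\tau$ on $[1,T+1]$. For the upper bound, key $b$ requires a jump in a given interval of length $1/K$. For the lower bound, all transition probabilities over a unit time are bounded below, and a single jump from $1$ to $2$ in that interval produces key $b$.

Put $W_a=(K/P_{\tau_a}(v_a))^{1/2}\ge1$ and $\bar W=\sum_aW_a^2$. Then
\begin{align}
\sum_aW_a^2\max_{b,i}{\Pr}_{\tau,i}[\mathcal W_{ab}]&\le CT^2\quad\text{for all }\tau,\label{up}\\
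W_a^2\,{\Pr}_{\tau_a,i}[\mathcal W_{ab}]&\ge c\quad\text{for all }a,b,i.\label{low}
\end{align}
Fix $T$ so large that
\begin{equation}\label{Tlarge}
CT^2+1<e^{\epsilon H},\qquad cS/64\ge e^{(\gamma+2\epsilon)H}.
\end{equation}
The sample times of $\theta_2$ are those of the code. Either mode fails to be clean with probability $O(\eta)$, uniformly over signals and initial modes. Fix $\eta<1/4$ small enough for Lemma~\ref{memory}, and so small that this probability is at most each of $1/\bar W$, $c/(2\bar W)$ and $\min_ad_a/2$.

\emph{Step 2: The amplifier.} Consider a finite automaton that reads one mode per tick and works in cycles of $L$ ticks. Its state consists of the position in the cycle, two stored keys $(a,a')$, and the samples recorded so far in the cycle. The sample of $\theta_1$ for time $s$ is recorded at tick $\lfloor Ls/H\rfloor$. At tick $L$ the record is examined and erased. If it matches $\mathcal W_{ab}$ for some $b$, the stored keys become $(a',b)$ and the transition has weight $W_a$. Otherwise the keys are unchanged and the weight is $0$. All other transitions have weight $1$.

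Let $N_i\ge0$ be the weighted transition matrix on reading $i$, acting on column vectors, and consider the MJLS
\begin{equation}\label{amp}
\dot y=(L/H)(N_{\theta_1}-I)y.
\end{equation}
To analyze it, run the automaton along the path $\theta_1$ at the ticks of an auxiliary independent Poisson clock of rate $L/H$. Let $U(t)$ be the product of the weights up to time $t$. If $y(0)$ is the basis vector of the starting state, the Peano--Baker series of \eqref{amp} gives
\begin{equation}\label{clock}
y(t)\ge0,\qquad \one^{\rm T}y(t)=\E[U(t)\mid\theta_1].
\end{equation}

\emph{Step 3: Growth under exogenous switching.} Fix a signal, an initial mode and a starting state of the automaton. By \eqref{clock} and Jensen's inequality, $\E|y(t)|^2\le\E U(t)^2$.

Call the cycle in progress at time zero cycle $0$. For $l\ge1$, let $H_l$ be the duration of cycle $l$. This cycle is \emph{regular} if each sampling tick is within $2\eta$ of its nominal time, measured from the start of the cycle. Put $\chi_l=CT^2+1$ for a regular cycle and $\chi_l=\bar W$ otherwise. The pairs $(\chi_l,H_l)$ are independent and identically distributed, and they depend only on the clock.

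Condition on the clock. Let $\psi_l(a)$ be the largest probability, over $b$ and the mode at the start of cycle $l$, that the record of this cycle matches $\mathcal W_{ab}$. In a regular cycle, the record equals the nominal samples unless there is a jump within $2\eta$ of a nominal time. Hence \eqref{up} and the choice of $\eta$ give $\sum_aW_a^2\psi_l(a)\le\chi_l$. For other cycles this bound is trivial.

Let $n$ be the number of cycles $l\ge1$ completed by time $t$. Summing over keys and using the Markov property,
\begin{align*}
\E[U(t)^2\mid\text{clock}]&\le\bar W\!\!\sum_{a_{-1},\dots,a_n}\prod_{l=1}^nW_{a_{l-2}}^2\psi_l(a_{l-2})\\
&\le\bar WK^2\prod_{l=1}^n\chi_l.
\end{align*}
Since $H_1+\dots+H_n\le t$, it follows that
\[
\E U(t)^2\le\bar WK^2e^{\epsilon t}\sum_{j\ge0}\big(\E[\chi_1e^{-\epsilon H_1}]\big)^j.
\]
As $L\to\infty$, a cycle is regular with probability tending to one, and $H_1\to H$ in probability. Thus $\E[\chi_1e^{-\epsilon H_1}]\to(CT^2+1)e^{-\epsilon H}<1$. For large $L$ the series converges, so the exogenous exponent of \eqref{amp} is at most $\epsilon$.

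\emph{Step 4: Growth in the interconnection.} Let $x_1=(y,z_1)$ and $x_2=z_2$. Here $z_1,z_2$ and the partitions come from Lemma~\ref{memory}, with decay parameter $\max\{\gamma,\kappa\}$ and the following rules. System 1 emits $\sigma_b$ if the previous epoch had key $b$. System 2 emits $\tau_a$ if $\theta_2$ lay in $\mathcal D_a$ in the previous epoch. In the remaining cases the rules are arbitrary. Put $a_{-1}=a_0=1$. Initialize the systems to emit $\sigma_1$ and $\tau_1$, and start the automaton at the beginning of a cycle with keys $(1,1)$.

For keys $a_1,\dots,a_n$, let $\mathcal O$ be the event that in every epoch $l\le n$ both paths are clean, $\theta_1\in\mathcal W_{a_{l-2}a_l}$, and $\theta_2\in\mathcal D_{a_{l-1}}$. Different key sequences give disjoint events. If these conditions hold before epoch $l$, the region indices during epoch $l$ are the deterministic signals $\sigma_{a_{l-1}}$ and $\tau_{a_{l-2}}$. By \eqref{joint}, the two modes are then conditionally independent in that epoch. Therefore \eqref{low} and the choice of $\eta$ give
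\begin{equation}\label{event}
\Pr[\mathcal O]\prod_{l=1}^nW_{a_{l-2}}^2\ge\prod_{l=1}^n\frac{c\,d_{a_{l-1}}}{4}.
\end{equation}

We next show that, for large $L$ and all $n$, with probability at least $4^{-n-1}$ every tick $j\le(n+1)L$ occurs within $\eta$ of $jH/L$. In each cycle, require that the partial sums of the centered tick spacings stay in $[-\eta/2,\eta/2]$. Require also that their total be negative if the error accumulated before the cycle is positive, and positive otherwise. The total has variance $H^2/L$. By Kolmogorov's inequality and the central limit theorem, the conditional probability of these requirements tends to $1/2$, so it exceeds $1/4$ for large $L$. They keep the error within $\eta/2$ at the ends of cycles and within $\eta$ throughout, as claimed.

Take also $H/L\le\eta$. On $\mathcal O$, such a clock records the nominal samples in the first $n$ cycles. By \eqref{clock}, for $t\in[nH+1,nH+2]$,
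\[
\one^{\rm T}y(t)\ge4^{-n-1}\prod_{l=1}^nW_{a_{l-2}}\quad\text{on }\mathcal O.
\]
Square this inequality, use \eqref{event}, and sum over the keys. With \eqref{Tlarge}, we obtain for these $t$ and all $n\ge1$ that
\[
\E|y(t)|^2\ge\frac{d_1}{16S\dim y}\Big(\frac{cS}{64}\Big)^n\ge c_0e^{(\gamma+2\epsilon)t},
\]
where $c_0>0$ does not depend on $n$.

Finally, subtract $\frac12(\gamma+2\epsilon)I$ from the matrices in \eqref{amp}. This does not change the modes, since the partitions do not involve $y$. Step 3 and Lemma~\ref{memory} now give $\rho_1<-\gamma$ and $\rho_2<-\kappa$. However, $\E|x_1(t)|^2\ge c_0$ on infinitely many disjoint unit intervals. The interconnection is therefore not stochastically stable.
\end{proof}

\begin{corollary}
Fix two families satisfying Assumption~\ref{a1}. The conditions $\rho_1<0$ and $\rho_2<0$ imply stochastic stability of \eqref{closed} for all dimensions, matrices and partitions if and only if at least one family is constant in $m$.
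\end{corollary}
\begin{proof}
If $\lambda^m$ is constant, then $\Gamma_1\le\delta=0$ and $\Gamma_2\le r(\bar\lambda)=0$, so Theorem~\ref{upper} applies. The case of constant $\mu^m$ is symmetric.

Suppose that neither family is constant. Then $\delta>0$. For uniform $\pi$, the matrix $Q_2(\pi)$ is entrywise at least the irreducible rate matrix $Q_1(\pi)$ and differs from it. Hence $E_\mu(2)\ge r(Q_2(\pi))>0$. Thus $\Gamma_1\ge\min\{\delta/2,E_\mu(2)\}>0$, and Theorem~\ref{lower} applies with $\gamma=0$.
\end{proof}

\textit{Remark:} Corollary 1 of \cite{peng} passes from the stability of the two systems to that of the interconnection. Its proof uses Lyapunov matrices common to all regions. The corollary above shows that this hypothesis cannot be replaced by stability under all exogenous switching.

\section{Numerical Examples}\label{examples}
In this section, we evaluate the margin in three examples.

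\emph{Example 1.} Take the rate data of \cite[Sec.~V]{peng}. Some of the printed matrices are not rate matrices, so we use the absolute values of their off-diagonal entries and impose zero row sums. Neither family has a dominant member, and
\[
\bar\lambda=\begin{bmatrix}-0.2&0.6\\1.2&-0.4\end{bmatrix},\
\bar\mu=\begin{bmatrix}-0.4&0.2&0.6\\0.2&-0.6&0.7\\0.5&0.6&-0.9\end{bmatrix}.
\]
The sharp margins are $\Gamma_1=r(\bar\mu)\approx0.299$ and $\Gamma_2=r(\bar\lambda)\approx0.554$.

For the other examples, let $\Lambda=\left[\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right]$. If $\{\mu^m\}=\{c\Lambda,c(1+\epsilon)\Lambda\}$, Proposition~\ref{evaluate} gives
\begin{equation}\label{poisson}
E_\mu(q)=c\max_{0\le u\le1}\big\{(1-u+u(1+\epsilon)^q)^{1/q}-1-u\epsilon\big\}.
\end{equation}
This has the form of the Gallager function of the Poisson channel \cite{wyner}.

\emph{Example 2.} Let System 1 be scalar and uncontrolled, with $A_{1,1}=1/8$ and $A_{1,2}=-5/8$. Let $\{\lambda^m\}=\{\Lambda,4\Lambda\}$ and $\{\mu^m\}=\{100\Lambda,101\Lambda\}$. The LMIs of \cite[Theorem~2]{peng} would give $P_1,P_2>0$ with
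\[
-\tfrac34P_1+P_2<0,\qquad4P_1-\tfrac{21}4P_2<0.
\]
This is impossible because $16/21>3/4$.

The matrices $\mathcal L^m=\mathrm{diag}(1/4,-5/4)+\lambda^m$ are symmetric, and the largest of their eigenvalues is $-1/4$. Thus $\rho_1=-1/4$. The bounds $\delta=3$ and $r(\bar\mu)=1$ are both too large to be useful. However, Hoeffding's lemma bounds \eqref{poisson} by $c(1+\epsilon)(e^{q\epsilon^2/8}-1)$. Taking $q=50$ gives $\Gamma_1<0.06+0.064<1/4$. Also $\Gamma_2\le1$. Theorem~\ref{upper} therefore certifies stability for all partitions and every System 2 with $\rho_2<-1$. The two tests are complementary, since the LMIs can also hold when the margin is not met.

\emph{Example 3.} Let both families be $\{\Lambda,(1+\epsilon)\Lambda\}$, so that $\delta=\epsilon$, and let $\epsilon\to0$. Put $q=s/\sqrt\epsilon$. Taylor expansion of \eqref{poisson} gives $E_\mu(q)=s\epsilon^{3/2}/8+O(\epsilon^2)$, uniformly for $1\le s\le8$. Outside this range, monotonicity shows that one of $\delta/q$ and $E_\mu(q)$ is at least $\epsilon^{3/2}-O(\epsilon^2)$. Minimizing $1/s+s/8$ yields
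\[
\Gamma_1=\Gamma_2=\epsilon^{3/2}/\sqrt2+O(\epsilon^2).
\]
Consequently, no margin proportional to the product $\epsilon^2$ of the two coupling strengths is sufficient in all dimensions.

\section{Conclusion}\label{conclusion}
For positive rates and local control, we have determined the smallest dimension-independent decay margin that turns exogenous stability of two MJLSs into stability of their interconnection. When a dominant rate matrix exists, the formula involves a capacity defined by a limit, which we have evaluated for two classes of partners. Our unstable examples have large dimension. The best margin in a fixed dimension, and the case of vanishing transition rates, are left for future work.

\appendices
\section{Proof of Proposition \ref{evaluate}}\label{appA}
Let $\sigma$ take independent values with law $\pi$ on slots of length $h=T/n$. For a fixed path $\omega$, the expectation $\E_\sigma[p^\mu_\sigma(\omega)^q]$ factors over the slots. A slot spent in mode $i$ contributes $1+qhQ_q(\pi)_{ii}+O(h^2)$. A slot with one jump from $i$ to $j$ contributes $Q_q(\pi)_{ij}^q+O(h)$. Hence the $q$th root tends to $p_{Q_q(\pi)}(\omega)$. Fatou's lemma gives $g_T(q)\ge e^{Tr(Q_q(\pi))}$, which is the lower bound.

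Let $r_*=\max_\pi r(Q_q(\pi))$. In both cases there is a positive vector $\zeta$ with
\begin{equation}\label{perron}
Q_q(\pi)\zeta\le r_*\zeta\quad\text{for all }\pi.
\end{equation}
In case 2, each $Q_q(\pi)$ has constant row sums, so we take $\zeta=\one$. In case 1, the matrices $Q_q(\pi)$ are also closed under row replacement, as one sees by drawing the two indices independently. Take the Perron vector of a maximizer. A row violating \eqref{perron} could be inserted into that maximizer and would strictly increase its Perron root.

Now take any random signal. Given the path before time $t$, reweight the law of $\sigma$ by the $q$th power of the density of that path, and let $\pi_t$ be the resulting law of $\sigma(t)$. Differentiating between jumps and taking ratios at jumps shows that $(\E_\sigma[p^\mu_\sigma(\omega)^q])^{1/q}=p_Q(\omega)$ with $Q(t)=Q_q(\pi_t)$.

Let $\tilde Q(t)$ be the predictable rate matrix with off-diagonal entries $Q_{ij}(t)\zeta_j/\zeta_i$. By \eqref{perron}, $Q_{ii}\le r_*+\tilde Q_{ii}$, and so
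\[
p_Q(\omega)\le e^{r_*T}\frac{\zeta_{\omega(0)}}{\zeta_{\omega(T)}}\,p_{\tilde Q}(\omega).
\]
Since $p_{\tilde Q}$ integrates to one, $E_\mu(q)\le r_*$. \qed

\section{Proof of Lemma \ref{code}}\label{appB}
For $R\ge0$, let $\varphi(R)$ be the supremum of $T^{-1}\log S$ over codes of any length $T$ with $K\le e^{RT}$. It is nondecreasing, and $0\le\varphi(R)\le R$. Concatenating two codes adds their lengths and multiplies their sizes. By the Markov property, the new score is at least the product of the scores. Concatenating copies of two codes in suitable proportions shows that $\varphi$ is concave.

Any $K$ signals on $[0,T]$ and any mode $i$ give a code of length $T+1$ with
\begin{equation}\label{ml}
S\ge c\int_{\Omega_i}\max_ap^\mu_{\sigma_a}\,d\omega,
\end{equation}
where $c>0$ depends only on $\{\mu^m\}$. Indeed, prefix a constant signal of unit length, require $\theta_2(1)=i$, and decode the rest by maximum likelihood.

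We claim that $\sup_{0<R<\delta}\varphi(R)\ge\Gamma_1$. Suppose first that $\delta=\infty$. Use all signals that are constant on each of $n$ equal slots. As $n\to\infty$, the maximum in \eqref{ml} tends pointwise to $p_{\bar\mu}$. Fatou's lemma gives $\sup_R\varphi(R)\ge(Tr(\bar\mu)+\log c)/(T+1)$, and we let $T\to\infty$.

Suppose next that $\delta<\infty$, and fix $0<R<\delta$. By concavity there are $s,b\ge0$ such that $\varphi(R')\le sR'+b$ for all $R'\ge0$, with equality at $R$. Thus every code of length $T$ satisfies $S\le K^se^{bT}$. We show that
\begin{equation}\label{legendre}
\inf_{1\le q<\infty}\{R/q+E_\mu(q)\}\le sR+b.
\end{equation}
If $s\ge1$, take $q=1$. Otherwise let $s<1/q\le1$.

Let $Y\ge0$ be a random variable with decreasing rearrangement $Y^*$ and independent copies $Y_a$. The maximum of $K$ copies is at least $Y^*(1/K)$ with probability at least $1-e^{-1}>1/2$; compare the random coding argument in \cite{barman}. Therefore
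\[
\|Y\|_q\le\sum_{j\ge1}2^{-j/q}Y^*(2^{-j})\le2\sum_{j\ge1}2^{-j/q}\E\max_{a\le2^j}Y_a.
\]
Apply this to $Y=p^\mu_\sigma(\omega)$, integrate over $\omega$, and use \eqref{ml}. We obtain
\[
g_T(q)\le2c^{-1}e^{b(T+1)}\sum_{j\ge1}2^{j(s-1/q)}.
\]
Hence $E_\mu(q)\le b$, and letting $1/q\downarrow s$ proves \eqref{legendre}. It follows that $\varphi(R)\ge\Gamma_1-(\delta-R)$, which proves the claim.

Thus, for some $R\in(0,\delta)$, there is a code with $K\le e^{RT}$ and $S>e^{\gamma T}$. Concatenation makes $T$ arbitrarily large. Approximate its signals almost everywhere by piecewise constant signals. The path laws then converge in total variation by Scheff\'e's lemma. Samples at rational times in $(0,T)$ determine the path almost surely, so the decoder can be approximated in probability by a function of finitely many samples. Only finitely many laws are involved, so both approximations can preserve $S>e^{\gamma T}$. Finally, discard the messages with $d_a=0$. \qed

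\section{Proof of Lemma \ref{words}}\label{appC}
If $\delta<\infty$, put $\delta'=\delta$ and choose $i_*$ with $(\bar\lambda\one)_{i_*}=\delta$. Otherwise choose any finite $\delta'>R$ and any $i_*$. Since $\delta>0$, some member of the family is not dominant. Define
\[
b=\min_{m:\ \lambda^m\text{ not dominant}}\ \frac1{|\mathcal S_1|^2}\sum_{i\ne j}\Big(1-\frac{\lambda^m_{ij}}{\bar\lambda_{ij}}\Big)>0.
\]

Let $\mathcal P$ be the set of transition matrices over a slot of length $h$, under all signals, and let $\bar\Pi$ be its entrywise supremum. If a signal spends fractions $f_m$ of the slot at the indices $m$, then, uniformly over signals,
\[
\Pi=I+h\sum_mf_m\lambda^m+O(h^2),\quad\bar\Pi=I+h\bar\lambda+O(h^2).
\]
Let $u$ be the fraction spent at nondominant indices, so that $u=1$ when $\delta=\infty$. All ratios $\Pi_{ij}/\bar\Pi_{ij}$ are at most one, and the expansions give
\begin{align}
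\Pi_{i_*i_*}/\bar\Pi_{i_*i_*}&\le1-(1-u)\delta'h+O(h^2),\label{stay}\\
|\mathcal S_1|^{-2}\textstyle\sum_{i,j}\Pi_{ij}/\bar\Pi_{ij}&\le1-bu+O(h).\label{move}
\end{align}

Choose an integer $\ell$ with $(\ell-2)\delta'>\ell R$, and put $\nu=(\ell-2)\delta'/b$. A random \emph{block} spans $\ell$ slots and begins and ends with the letter $i_*$. With probability $1-\nu h$, all its letters are $i_*$. With probability $\nu h$, its $\ell-1$ interior letters are independent and uniform.

Fix a signal, and now let $u$ be the largest nondominant fraction among the $\ell-2$ interior slots of the block. For a constant block, apply \eqref{stay} to all these slots. For a uniform block, apply \eqref{move} to a slot attaining $u$. The expected product of the ratios along the block is at most
\begin{align*}
&1-(\ell-2)(1-u)\delta'h-\nu buh+O(h^2)\\
&\qquad=1-(\ell-2)\delta'h+O(h^2).
\end{align*}
This is at most $e^{-R\ell h}$ for $h\le h_0$, where $h_0\in(0,1/\nu)$ does not depend on the signal.

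For large $T$, choose a multiple $J$ of $\ell$ with $h=T/J\in[h_0/2,h_0]$. Form a random word $v$ by joining $J/\ell$ independent blocks. Put
\[
\bar P(v)=\prod_{l=1}^J\bar\Pi_{v(l-1)v(l)},\qquad Y_\tau(v)=P_\tau(v)/\bar P(v).
\]
Then $0\le Y_\tau\le1$ and $\E Y_\tau\le e^{-RT}$ for each $\tau$. For $K\le e^{RT}$ independent words, the inequality $e^Y\le1+2Y$ gives $\E\exp\sum_aY_\tau(v_a)\le e^2$. Hence
\[
\Pr\Big[\sum_aY_\tau(v_a)>\frac{T^2}{2e}\Big]\le e^{2-T^2/(2e)}.
\]

The entries of the matrices in $\mathcal P$ are bounded below uniformly for $h\in[h_0/2,h_0]$. So a subset of size $O(J^{|\mathcal S_1|^2})$ approximates every member entrywise within a factor $e^{1/J}$. Choosing one such matrix per slot gives $e^{O(T\log T)}$ signals. For every $\tau$, one of these signals $\tau'$ satisfies $Y_\tau\le eY_{\tau'}$ on all words. By the union bound, for large $T$ some choice of words has $\sum_aY_\tau(v_a)\le T^2/2$ for all $\tau$.

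Signals can be chosen separately on each slot, so $\bar P(v)=\sup_\tau P_\tau(v)$. By continuity, there are piecewise constant $\tau_a$ with $P_{\tau_a}(v_a)\ge\bar P(v_a)/2$. The lemma follows. \qed

\section{Proof of Lemma \ref{memory}}\label{appD}
Extend $\theta$ to negative times by a fixed path that is clean in epoch $0$ and has the prescribed samples. Let $z$ consist of $z_0=1$, the pair $(\cos(2\pi t/H),\sin(2\pi t/H))$, and the coordinates
\[
\xi_{ij}(t)=\int_0^\infty e^{-js}\one_{\{\theta(t-s)=i\}}\,ds,\quad1\le j\le j_0.
\]
Since $\dot\xi_{ij}=-j\xi_{ij}+\one_{\{\theta=i\}}z_0$, the vector $z$ solves a jump linear system with a fixed initial state.

The functions $e^{-js}$, $j\ge1$, span a dense subspace of $L^1(0,\infty)$, by the substitution $x=e^{-s}$ and the density of polynomials. For $j_0$ large and each integer $0\le l\le2H/\eta$, choose a combination $\phi_l$ of the first $j_0$ of them with
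\[
\|\phi_l-\eta^{-1}\one_{[l\eta,(l+1)\eta]}\|_{L^1}<1/2.
\]
If $\theta$ is constant on the window $[t-(l+1)\eta,t-l\eta]$, its value there is the unique $i$ such that
\[
\int_0^\infty\phi_l(s)\one_{\{\theta(t-s)=i\}}\,ds>z_0/2.
\]
This is a homogeneous linear inequality in $z(t)$.

Divide $[0,H)$ into finitely many intervals, possibly including single points, so that on each of them all signals of the rule are constant and each sample time of the previous epoch lies in a window with a fixed index $l$. The interval containing $t\bmod H$ is identified by a sector for the rotating pair. If the previous epoch is clean, finitely many homogeneous linear inequalities therefore recover its samples and the value required by the rule. This defines a conic partition, with the remaining points assigned to the first region. The half-space $z_0<0$ is never visited, and we reassign it to make every region nonempty.

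Finally, subtract a large multiple of $I$ from all the system matrices. This multiplies $z(t)$ by a positive scalar, leaves its region unchanged, and ensures $Z_i+Z_i^{\rm T}<-\kappa I$. \qed

\end{document}
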